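# Breakdown of Graph-Induced Ranks in Change-Point Detection: A Rate-Distortion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranks induced by the $k$-nearest neighbor graph or the $k$-minimum spanning tree extend rank-based change-point detection to high-dimensional data, and the resulting scan, RING-CPD, tolerates outliers in simulations. This paper asks how many corrupted observations it tolerates. We consider $n$ independent observations in $\mathbb R^d$, the Euclidean distance, and $\log^2n\le k=o(n)$.

Suppose that the coordinates are i.i.d. with a density and finite variance, that a diverging location shift separates the two segments, and that $\log(n/k)/d$ has a positive finite limit. The threshold is then $k\exp\{d(\mathcal R(D)+o(1))\}$, a vanishing fraction of $n$. Here $\mathcal R$ is Shannon's rate-distortion function and $D$ is the squared distance per coordinate to the $k$th neighbor. Below the threshold, the change-point estimate stays consistent under every corruption. Above it, one burst chosen without seeing the data moves the estimate to any prescribed time in the scan range.

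For isotropic Gaussian data with a mean shift bounded away from zero, we treat all dimensions. The rank matrix is stable under $o(n)$ corruptions if and only if $d(k/n)^{4/d}$ is bounded, and the threshold is of order $k$ once $d\ge8.16\log(n/k)$. When such data have no change and $d/(n\log n)\to\infty$, one data-dependent replacement causes a false alarm of the nearest neighbor scan.

## I. Introduction

A change-point procedure should locate a lasting change in a sequence even when a few observations are wrong. For univariate data, ranks provide such protection. Replacing $m$ of $n$ observations moves each remaining rank by at most $m$, which is negligible when $m=o(n)$.

For high-dimensional data, Zhou and Chen [1] proposed RING-CPD, which combines the graph-based scans of [3], [4] with the graph-induced ranks of [2]. They derived its null limit and showed by simulation that it performs well under heavy tails and outliers. Wu, Cai, Chen and Zhou [5] later obtained the null limit under weaker conditions and studied consistency for general weighted graphs. These works do not give a breakdown point in the sense of Donoho and Huber [6]. Adversarial contamination was analyzed by Li and Yu [7] for changes in a univariate mean.

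There is reason to expect the answer to depend on the dimension. Points near the center of high-dimensional data become hubs of the nearest neighbor graph [8]. Zhu and Chen [9] found numerically that mislabeling a few hubs harms graph-based tests more than mislabeling outliers, and remedies were proposed in [9], [10]. In information retrieval, hubs have been created deliberately by placing items near cluster centers or the global centroid [11], [12], and our corruption builds on that idea. To our knowledge, matching upper and lower bounds on the number of corrupted points that a graph-based scan withstands have not been given.

We show that this number is governed by a covering problem. Roughly, it is $k$ times the number of points needed to place one inside the $k$-neighbor ball of most observations. The sample acts as a random codebook for itself, drawn from the source distribution, whereas an adversary may use an optimal codebook. The gap between their rates is the known redundancy of lossy compression by pattern matching [13], [14]. For i.i.d. coordinates and $d$ proportional to $\log(n/k)$, this gap is the exponent of the breakdown point.

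Section II describes the scan and the corruption model. Section III gives a covering criterion for arbitrary densities, evaluates it for i.i.d. coordinates and for Gaussian data, and treats false alarms. Section IV tabulates the threshold. Section V shows that ranks induced by pairings resist nonrandom corruptions of a separated change. All proofs are in the Supplement.

## II. Method

Let $y_1,\dots,y_n\in\mathbb R^d$ be independent, with $y_i\sim F_0$ for $i\le\tau$ and $y_i\sim F_1$ otherwise. Both distributions have densities, and $d,k,F_0,F_1$ may depend on $n$. We write $a_n\prec b_n$ for $a_n/b_n\to0$. Throughout,
$$1\prec k\prec n,\qquad \tau/n\to\omega\in(a,1-a),$$
where $a\in(0,1/2)$ is fixed. The scan range is $an\le t\le(1-a)n$.

Let $G_l$ be the directed $l$-nearest neighbor graph ($l$-NNG) or the union of the first $l$ successive minimum spanning trees ($l$-MST), under the Euclidean distance. Pairs at equal distance are ordered by their time indices. If the unused pairs do not connect the data, a minimum spanning forest replaces the tree.

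The graph-induced rank of an edge $e$ is $\sum_{l=1}^k\mathbb 1(e\in G_l)$. Let $R_{ij}$ be half the total rank of the edges joining $i$ and $j$, and put $R_{i\cdot}=\sum_jR_{ij}$ and $T=\sum_{i,j}R_{ij}$. Up to an irrelevant constant factor, $\mathbf R=(R_{ij})$ is the symmetrized matrix of [1]. Define
$$U_1(t)=\sum_{i,j\le t}R_{ij},\qquad U_2(t)=\sum_{i,j>t}R_{ij},$$
$$U_w(t)=\tfrac{n-t-1}{n-2}U_1(t)+\tfrac{t-1}{n-2}U_2(t),\qquad U_{\rm diff}(t)=U_1(t)-U_2(t).$$
Let $Z_w$ and $Z_{\rm diff}$ be the last two statistics standardized under the permutation null distribution, with value zero if the variance vanishes. RING-CPD maximizes
$$M_R(t)=\max\big(Z_w(t),|Z_{\rm diff}(t)|\big)$$
over the scan range. The maximum is the test statistic, and a maximizer $\hat\tau$ estimates the change-point.

An *$m$-corruption* replaces at most $m$ observations by arbitrary points of $\mathbb R^d$. We always take $1\le m\prec n$ and write $\mathbf R'$ for the corrupted rank matrix. We consider two outcomes.

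- The ranks are *$m$-stable* if $\sup\sum_{i,j}|R'_{ij}-R_{ij}|=o_P(T)$. The supremum is over all $m$-corruptions, including those that depend on the data.
- The estimate is *$m$-capturable* if, for every sequence $t^*$ in the scan range, overwriting a nonrandom block of at most $m$ consecutive observations by suitable nonrandom points gives $\mathbb P(|\hat\tau-t^*|\le m)\to1$. These points may depend on $F_0$ and $F_1$.

To describe the strength of the change, put
$$q(t)=\frac1T\sum_{i,j}R_{ij}\xi_i(t)\xi_j(t),\qquad \xi_i(t)=\mathbb 1(i\le t)-\frac tn.$$
The change is *visible* if the uncorrupted data satisfy $\mathbb P(q(\tau)\ge c)\to1$ for some constant $c>0$. It is *separated* if, with probability tending to one, every within-segment distance is smaller than every between-segment distance. A separated change is visible (Supplement S1).

## III. Breakdown Properties of the Scan Statistic

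### A. A covering criterion

Let $\mu=(\tau F_0+(n-\tau)F_1)/n$, and let $B(x,r)$ denote a closed ball. The population rank of $z$ as a neighbor of $x$ is $\pi(x,z)=\mu(B(x,\|x-z\|))$. Define
$$\gamma(N,p)=\sup_{\mathcal C\subset\mathbb R^d,\ |\mathcal C|\le N}\mu\{x:\pi(x,z)\le p\text{ for some }z\in\mathcal C\},$$
so that $\gamma(N,p)=0$ for $N<1$. We call $\mathcal C$ a codebook. The proof of Theorem 1 is in Supplement S2.

**Theorem 1.** *The following statements hold for both the $k$-NNG and the $k$-MST.*

1. *Assume (C1) $\gamma(Cm/k,Ck/n)\to0$ for every constant $C>0$, and (C2) $m\min(n,d\log n)\prec nk$. Then the ranks are $m$-stable. If the change is also visible, the permutation $p$-value and $|\hat\tau-\tau|/n$ tend to zero in probability, uniformly over $m$-corruptions.*
2. *Assume (C3) $\gamma(Cm/k,Ck/n)\to1$ for every constant $C>0$, and (C4) there are half-spaces $H=H_n$ with $\liminf\{F_0(H)-F_1(H)\}>0$. Then the estimate is $m$-capturable and the ranks are not $m$-stable.*

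**Remark 1.** Conditions (C1) and (C2) always hold when $m\prec k$. In fixed dimension, $\gamma(N,p)\le C_dNp$ by Stone's cone argument [15, Lemma 11.1], so they hold for every $m\prec n$ if $k\ge\log n$. The next two theorems describe the passage from $n$ to $k$ as the dimension grows. They are proved by verifying (C1)–(C2) or (C3)–(C4), so the other conclusions of Theorem 1 apply to them as well.

### B. Independent coordinates

Let $P$ be a fixed distribution on $\mathbb R$ with a density and variance $\sigma^2<\infty$. Define
$$\mathcal R(D)=\inf I(X;Y),\qquad J(D)=\inf\{I(X;Y)+\mathrm{KL}(P_Y\|P)\}.$$
Both infima are over real pairs with $X\sim P$ and $\mathbb E(X-Y)^2\le D$, and $P_Y$ is the law of $Y$. Thus $\mathcal R$ is the rate-distortion function, and $J$ is the rate needed by a random codebook drawn from $P$ itself. The function $J$ decreases continuously and strictly from $\infty$ to $0$ on $(0,2\sigma^2]$. Write $L=\log(n/k)$.

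**Theorem 2.** *Let $F_0=P^{\otimes d}$, and let $F_1$ be its translate by $\Delta$. Suppose that $\|\Delta\|\to\infty$, the change is separated, and $k\ge\log^2n$. Use the $k$-NNG or the $k$-MST.*

1. *Suppose $L/d\to\rho\in(0,\infty)$, and let $J(D_\rho)=\rho$. For every $\eta>0$, the ranks are $m$-stable if $m\le ke^{d(\mathcal R(D_\rho)-\eta)}$, and the estimate is $m$-capturable if $m\ge ke^{d(\mathcal R(D_\rho)+\eta)}$. Moreover, $\mathcal R(D_\rho)<\rho$.*
2. *Suppose $\limsup L/d<J(\sigma^2)$. Then the ranks are $m$-stable if $m\prec k$, and the estimate is $m$-capturable if $k\prec m$.*

The proof is in Supplement S3. The stability statements hold for every $\Delta$.

**Remark 2.** In the first case, the critical fraction $m/n$ is
$$\exp\big\{-d\,[J(D_\rho)-\mathcal R(D_\rho)+o(1)]\big\}.$$
It tends to zero for every $P$, and increasing the shift does not improve it. Access to the data does not improve the adversary's exponent.

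### C. Gaussian data in every dimension

Theorem 2 leaves open the dimension at which robustness is first lost. For Gaussian data, let $s\in(0,1)$ be the unique solution of $L=\frac d2(s^2-s-\log s)$, and put
$$\Lambda=\min\Big\{L,\ \frac d2\big(\log(1+s)-s+s^2\big)\Big\}.$$
Since $s\asymp(k/n)^{2/d}$, we have $\Lambda\asymp\min\{L,d(k/n)^{4/d}\}$.

**Theorem 3.** *Let $F_j=N_d(\theta_j,\mathbf I_d)$ with $\liminf\|\theta_1-\theta_0\|>0$. Let $k\ge\log^2n$, and let $d=d_n$ be arbitrary. Use the $k$-NNG or the $k$-MST.*

1. *The ranks are $m$-stable for every $m\prec n$ if and only if $d(k/n)^{4/d}$ is bounded.*
2. *Suppose $\Lambda\to\infty$. For every $\eta\in(0,1)$, the ranks are $m$-stable if $m\le ne^{-(1+\eta)\Lambda}$, and the estimate is $m$-capturable if $m\ge ne^{-(1-\eta)\Lambda}$.*
3. *Suppose*
$$\liminf\frac dL>\frac{2}{\log\frac{1+\sqrt5}{2}+2-\sqrt5}=8.158\ldots$$
*Then the ranks are $m$-stable if $m\prec k$, and the estimate is $m$-capturable if $k\prec m$.*

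The proof is in Supplement S4. To first order, the transition in the first statement occurs at $d=4L/\log L$.

### D. A false alarm from one observation

Stability protects a visible change. It does not protect the level of the test, which depends on much smaller fluctuations.

**Theorem 4.** *Let $y_1,\dots,y_n$ be i.i.d. $N_d(0,\mathbf I_d)$ with $n\log n\prec d$, and use the $k$-NNG. One can replace $y_1$ by a function of $y_2,\dots,y_n$ so that $\max_tM_R(t)\ge c\sqrt{n/k}$ with probability tending to one, for a constant $c>0$. The permutation $p$-value then tends to zero in probability.*

The proof is in Supplement S5. For comparison, one replacement changes a standardized Wilcoxon statistic on the scan range by $O(n^{-1/2})$.

## IV. Numerical Illustration

The choice recommended in [1] is $k=[n^{0.65}]$. When $d/L$ is constant, Theorem 3 gives the threshold $n^{\beta+o(1)}$ with $\beta=1-0.35\Lambda/L$. Table I evaluates this formula; it is not a simulation.

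**Table I.** The breakdown exponent for Gaussian data with $k=[n^{0.65}]$.

| $d/\log(n/k)$ | 2 | 4 | 6 | $\ge8.16$ |
|---|---|---|---|---|
| $\Lambda/L$ | 0.05 | 0.28 | 0.59 | 1 |
| $\beta$ | 0.98 | 0.90 | 0.79 | 0.65 |

The last column applies once $d\ge2.86\log n$. These results do not conflict with the power comparisons in [1]. The outliers there are random, and at $n=200$ the value $k=31$ is still a substantial fraction of the sample.

## V. Discussion

### A. Ranks induced by pairings

The corruption in Theorem 1 works because a few vertices can absorb almost all the rank. The framework of [1], [2] also allows the $k$-MDP, the union of $k$ successive edge-disjoint minimum distance pairings [16]. In that graph all vertices have the same rank sum.

**Theorem 5.** *Let $n$ be even, and use the $k$-MDP, choosing uniformly among optimal pairings in case of ties. Suppose that the change is separated and that $m\prec n$ observations at nonrandom times are replaced by nonrandom points. Then, for every sequence of dimensions, the permutation $p$-value and $|\hat\tau-\tau|/n$ tend to zero in probability.*

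The proof is in Supplement S6. The capture in Theorem 2 can therefore be prevented by changing the graph.

### B. Remaining questions

We have not extended Theorem 5 to data-dependent corruptions. Our capture results misplace the estimate while the test still rejects, and we have not determined the cost of making the test accept. We do not claim that the dimension condition in Theorem 4 is necessary.

## Supplement

### S1. Three lemmas

Call a symmetric matrix *admissible* if it has zero diagonal, entries in $[0,k]$, and total $T\ge nk^2/5$. Write $\mathbb E_*$ and $\mathrm{Var}_*$ for permutation moments, and put $u=t/n$.

**Lemma 1.** *The following hold uniformly over admissible matrices and the scan range.*

1. *$U_w(t)-\mathbb E_*U_w(t)=T\{q(t)+O(1/n)\}$ and $\mathrm{Var}_*U_w(t)=O(kT)$.*
2. *Either $q(t)=O(1/n)$ throughout, or there is a $\Gamma\ge\sqrt{nk}/4$, free of $t$, such that*
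$$Z_w(t)=\Gamma\Big\{\frac{q(t)}{u(1-u)}+O(1/n)\Big\}.$$
3. *$|Z_{\rm diff}(t)|\le\sqrt n$, and a scan value $b>0$ has permutation $p$-value $O(b^{-2})$.*

*Proof.* Expanding the product gives $Tq=(1-u)U_1+uU_2-u(1-u)T$. The moment formulas in [1, Lemma 1] give
$$\mathbb E_*U_w(t)=\frac{(t-1)(n-t-1)}{(n-1)(n-2)}T,\qquad \mathrm{Var}_*U_w(t)=\frac{2t(t-1)(n-t)(n-t-1)}{(n-2)(n-3)}V_w.$$
Here $V_w=V_d-\frac{2(n-1)}{n-2}V_r$, where $V_d$ is the variance of the off-diagonal entries and $V_r$ is the variance of the row means. In particular, $V_w\le kT/(n(n-1))$. This proves part 1. If $V_w=0$, then $U_w$ equals its mean. Otherwise part 2 holds with $\Gamma=T/(n\sqrt{2V_w})$.

Next, $U_{\rm diff}(t)-\mathbb E_*U_{\rm diff}(t)=2\sum_i\xi_i(t)(R_{i\cdot}-T/n)$. Its permutation variance is $\frac4{n-1}\sum_i\xi_i(t)^2\sum_i(R_{i\cdot}-T/n)^2$, so the Cauchy–Schwarz inequality bounds $Z_{\rm diff}$.

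For the $p$-value we use the representation in [5]. The two centered statistics equal $\sum_{i\ne j\le t}\zeta_{ij}$ and $2\sum_{i\le t}(R_{i\cdot}-T/n)$, where $\zeta_{ij}$ is $R_{ij}-(R_{i\cdot}+R_{j\cdot})/(n-2)$ minus its off-diagonal average. Divided by $t(t-1)$ and $t$, respectively, they are reverse martingales under permutation. These divisors and the variances vary by bounded factors over the scan range, so Doob's inequality gives the bound. ∎

We will use the following consequence, which relies on $k\to\infty$.

$(\ast)$ *If $\max_tq(t)$ over the scan range is bounded below by a positive constant, then the $p$-value tends to zero and $\hat\tau$ maximizes $q(t)/(u(1-u))$ up to $O(1/n)$.*

**Lemma 2.** *Consider the $k$-NNG or $k$-MST on any $n$ points, and put $w=k(k+1)/2$.*

1. *The edges within any $j$ vertices have total rank at most $jw$, and $T\ge(n-2k)w$.*
2. *Adding points does not increase the rank of any edge between the original points.*
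3. *For $k\le K<n$, all but at most $6nk^2/K$ edges of $G_k$ belong to the $K$-NNG. An undirected edge may belong in either direction.*

*Proof.* All three statements are immediate for the NNG, so consider the MST.

For part 1, a forest has fewer than $j$ edges within $j$ vertices. If the unused pairs form $c$ components before round $l$, then at least $(c-1)n/2$ pairs have been used. Hence $c\le2l-1$, and the $l$th forest has at least $n-2k$ edges.

For part 2, Kruskal's algorithm rejects an available pair exactly when its endpoints are joined by a path of earlier available pairs. By induction on $l$, a pair that is unused after $l$ rounds remains so when points are added.

For part 3, fix a round. Call a vertex depleted if more than $K/2$ pairs at it were used in earlier rounds. There are at most $4nk/K$ such vertices. During Kruskal's algorithm, mark a component if it contains a depleted vertex or has at least $K/2$ vertices.

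When a pair outside the $K$-NNG is examined, the available pairs from its endpoints to their $K$ nearest neighbors have all been examined. Both endpoints therefore lie in marked components. The marked components created by merging two unmarked ones are disjoint, so at most $4nk/K+2n/K$ marked components are ever created. This also bounds the number of merges between marked components. Summing over the $k$ rounds finishes the proof. ∎

Thus both rank matrices are admissible for large $n$. For a separated change, take $K=\min(\tau,n-\tau)-1$. Part 3 shows that between-segment edges carry $o_P(T)$ rank, so $q(\tau)\ge a^2-o_P(1)$ and the change is visible.

Put $\kappa(t)=\min(t,\tau)\{n-\max(t,\tau)\}/n^2$. The profile in the next lemma also underlies the consistency result of [5].

**Lemma 3.** *Let $\mathbf R$ be a random admissible matrix whose rows vanish on a nonrandom set of $o(n)$ times. Suppose that its law is invariant under permutations of the remaining times within each segment. Then*
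$$\max_t\big|q(t)-q(\tau)\kappa(t)^2/\kappa(\tau)^2\big|=o_P(1).$$

*Proof.* Condition on $\mathbf R$ and apply a uniform permutation of the stated kind, which leaves $q(\tau)$ unchanged. For a vertex originally at time $i$, the mean of its new value of $\xi(t)$ is $\xi_i(\tau)\kappa(t)/\kappa(\tau)+o(1)$. The new times of any four distinct vertices are independent up to $O(1/n)$ in total variation. This gives the asserted mean of $q(t)$ up to $o(1)$.

Two edges drawn independently in proportion to their ranks share a vertex with probability at most $4\max_iR_{i\cdot}/T=O(1/k)$. Hence $q(t)$ has variance $O(1/k)$.

For $t\le t'\le t''$,
$$|q(t')-q(t)|\le\frac2T\sum_{t<i\le t''}R_{i\cdot}+\frac{2(t''-t)}n.$$
The right side has mean $O((t''-t)/n)$ and variance $O(1/k)$. Applying these bounds on a fixed grid of values of $t/n$, and then refining the grid, gives uniformity. ∎

The function $\kappa(t)^2/(u(1-u))$ is proportional to $u/(1-u)$ before $\tau$ and to $(1-u)/u$ after $\tau$. Suppose that the $q$ of an admissible matrix has the profile in Lemma 3, with $q(\tau)$ bounded below by a positive constant. Then $(\ast)$ shows that the $p$-value and $|\hat\tau-\tau|/n$ tend to zero in probability.

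### S2. Proof of Theorem 1

**Part 1.** Fix an integer $A\ge1$, and put $K=Ak$, $p=2K/n$ and $N=2Am/k$. Let $\mathcal V_z=\{x:\pi(x,z)\le p\}$.

Choose points $z$ successively as long as some $\mathcal V_z$ covers new $\mu$-mass greater than $1/N$. Fewer than $N$ points are chosen. By (C1), the uncovered set $S$ satisfies
$$\mu(S^c)\le\gamma(N,p)\to0,\qquad \sup_z\mu(S\cap\mathcal V_z)\le1/N.$$

Write $r(x)=\max\{r:\mu(B(x,r))\le p\}$. Then
$$\mathcal V_z=\{x:\|x\|^2-r(x)^2-2\langle x,z\rangle+\|z\|^2\le0\}.$$
The defining functions lie in a vector space of dimension at most $d+2$, so the sets $S\cap\mathcal V_z$ have VC dimension at most $d+2$.

For a class of VC dimension $v$ and an i.i.d. sample of size comparable to $n$, the relative deviation inequality [17, Theorem 5.1] gives the following. With probability tending to one, the count in every set is at most twice its mean plus $O(v\log n)$. Applying this to each segment, we get
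$$\sup_z\#\{i:y_i\in S\cap\mathcal V_z\}\le2n/N+O(\min(n,d\log n))\tag{1}$$
with probability tending to one.

Given $y_i$, the number of $j\ne i$ with $\pi(y_i,y_j)\le p$ is a sum of independent indicators with mean in $[2K-1,2K]$. It is at least $K$ with probability $1-O(1/K)$. Call $i$ regular if this holds and $y_i\in S$. All but $o_P(n)$ indices are regular.

Now take any $m$-corruption. Let $\mathcal D$ consist of the removed and the inserted points, so $|\mathcal D|\le2m$. Build the graph on all the original and inserted points together, and let $W$ be the total rank of its edges touching $\mathcal D$.

If $i$ is regular and $z$ is among the $K$ nearest neighbors of $y_i$ in this enlarged set, then $y_i\in S\cap\mathcal V_z$. We count the edges outside the $K$-NNG, those leaving $\mathcal D$, those leaving irregular points, and those from regular points into $\mathcal D$. Lemma 2, (1) and (C2) give
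$$\begin{aligned}\frac Wk&\le\frac{12nk}{A}+2mK+o_P(nK)+2m\Big\{\frac{2n}N+O(\min(n,d\log n))\Big\}\\&\le nk\{14/A+o_P(1)\}.\end{aligned}$$
This bound does not depend on the corruption. Since $A$ is arbitrary, $\sup W=o_P(nk^2)$.

Delete the edges touching $\mathcal D$ from the enlarged graph. By Lemma 2, the resulting matrix is entrywise below both $\mathbf R$ and $\mathbf R'$, and its total is at least $(n-2k)w-W$. Both $\mathbf R$ and $\mathbf R'$ have total at most $nw$. Therefore
$$\sum_{i,j}|R'_{ij}-R_{ij}|\le2W+4kw=o_P(T)$$
uniformly, which proves stability. The corrupted and uncorrupted versions of $q$ then differ uniformly by $o_P(1)$. Lemma 3 and $(\ast)$ give the remaining claims.

**Part 2.** By (C3) and a diagonal argument, there is a sequence $\epsilon\to0$ with $\gamma(\epsilon m/k,\epsilon k/n)>1-\epsilon$. Since $\pi(x,z)$ is continuous in $z$, a small perturbation yields a codebook $\mathcal C$, disjoint from $\partial H$, such that
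$$|\mathcal C|\le\epsilon m/k,\qquad\mu\Big\{x:\min_{z\in\mathcal C}\pi(x,z)\le2\epsilon k/n\Big\}>1-\epsilon.$$
Add the reflection of every codeword in $\partial H$. Almost surely, each $y_i$ now has a unique nearest codeword $z(i)$, and it lies on the same side of $\partial H$ as $y_i$.

Take $K=\lceil k/\sqrt\epsilon\rceil$ copies of each codeword. Each side receives the same number $\ell\le2\sqrt\epsilon\,m$ of copies, and $2\ell\le m$ for large $n$. Put the copies in $H$ at the times $(t^*-\ell,t^*]$, and put the others at $(t^*,t^*+\ell]$.

Call an edge proper if it joins a surviving $y_i$ to a copy of $z(i)$. Each of the $K$ nearest neighbors of $y_i$ is either such a copy or an original observation closer than $z(i)$. Given $y_i$, the expected number of the latter is at most $n\pi(y_i,z(i))$. Hence the expected number of improper edges in the $K$-NNG is at most
$$2\epsilon nk+\epsilon nK+2\ell K=O(\sqrt\epsilon\,nk+mk)=o(nk).$$
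By part 3 of Lemma 2, $G_k$ also has $o_P(nk)$ improper edges.

From here on, $T$ and $q$ refer to the corrupted data. Let $w_i$ be the total rank of the proper edges at a surviving $y_i$, and set $w_i=0$ at overwritten times. Then $\sum_iw_i=nw(1-o_P(1))$. Part 1 of Lemma 2 gives $\sum_{i\in I}w_i\le(|I|+m)w$ for every set $I$. Taking $I=\{i:w_i>w\}$ shows that
$$\sum_i|w_i/T-1/n|=o_P(1).$$

If $|t-t^*|\ge\ell$, all overwritten times have the same value of $\xi(t)$. Since $\sum_i\xi_i(t)=0$, it follows that $q(t)=o_P(1)$ uniformly over these $t$. At the target,
$$\begin{aligned}q(t^*)&=\frac1n\sum_i\xi_i(t^*)\{\mathbb 1(y_i\in H)-t^*/n\}+o_P(1)\\&=\kappa(t^*)\{F_0(H)-F_1(H)\}+o_P(1).\end{aligned}$$
The leading term is bounded below by a positive constant. By $(\ast)$, $\mathbb P(|\hat\tau-t^*|<\ell)\to1$.

Finally, the edges touching the overwritten times now carry almost all the rank. Before corruption their expected share was $O(m/n)$, by exchangeability within segments. Thus the ranks are not $m$-stable. ∎

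### S3. Proof of Theorem 2

We use two published results. Let $X\sim P^{\otimes d}$ and $d\to\infty$.

- **Generalized equipartition** [14, Theorem 1, Proposition 2 and its proof]. For $0<D<2\sigma^2$, we have $-d^{-1}\log P^{\otimes d}(B(X,\sqrt{dD}))\to J(D)$ in probability. The infimum defining $J(D)$ is attained with distortion exactly $D$, and
$$J(D)=\sup_{\lambda\ge0}\Big\{-\lambda D-\int\log\Big(\int e^{-\lambda(x-y)^2}P(dy)\Big)P(dx)\Big\}.\tag{2}$$
- **Source coding and its strong converse** [18], [19]. Let $D>0$. If $r>\mathcal R(D)$, there are codebooks of size at most $e^{dr}$ with $\mathbb P(\min_z\|X-z\|^2\le dD)\to1$. If $r<\mathcal R(D)$, this probability tends to zero for every sequence of codebooks of size at most $e^{dr}$.

The function $J$ is convex, finite and positive on $(0,2\sigma^2)$, and vanishes from $2\sigma^2$ on. Since $P$ has no atoms, (2) gives $J(0+)=\infty$. This justifies the properties stated in Section III-B. Similarly, $\mathcal R$ is continuous, strictly decreasing on $(0,\sigma^2]$, and zero thereafter.

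*The gap is positive.* Take a real pair $(X,Y)$ attaining $J(D)$, with $0<D<2\sigma^2$. If $P_Y\ne P$, then $J(D)>I(X;Y)\ge\mathcal R(D)$. If $P_Y=P$, the best linear predictor of $X$ from $Y$ has squared error $D'=D-D^2/(4\sigma^2)<\min(D,\sigma^2)$. Hence $J(D)\ge\mathcal R(D')>\mathcal R(D)$.

*Stability.* Define $\gamma_0$ as $\gamma$, with $F_0$ in place of $\mu$. For large $n$, $\mu\ge aF_0$ and $\mu\ge aF_1$. Since $F_1$ is a translate of $F_0$,
$$\gamma(N,p)\le\gamma_0(N,p/a).\tag{3}$$
In part 1, choose $D\in(D_\rho,2\sigma^2)$ with $\mathcal R(D)>\mathcal R(D_\rho)-\eta/2$. Since $J(D)<\rho$, the ball $B(X,\sqrt{dD})$ has $F_0$-mass greater than $Ck/n$ with probability tending to one. On that event, any codeword of $F_0$-rank at most $Ck/n$ lies in this ball. The strong converse gives $\gamma_0(Cm/k,Ck/n)\to0$ for every $C$, and (3) gives (C1). Condition (C2) holds because $d\log n=O(k)$. Stability in part 2 follows from Remark 1.

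*Capture.* In part 1, choose $D\in(0,D_\rho)$ with $\mathcal R(D)<\mathcal R(D_\rho)+\eta/2$ and use the source coding theorem. In part 2, choose $D\in(\sigma^2,2\sigma^2)$ with $J(D)>\limsup L/d$ and use the single codeword $\mathbb EX$. Either way we get a codebook with
$$|\mathcal C|\prec m/k,\qquad\mathbb P\Big(\min_{z\in\mathcal C}\|X-z\|^2\le dD\Big)\to1,\qquad F_0(B(X,\sqrt{dD}))=o_P(k/n).$$
In particular, (C3) holds for $\gamma_0$.

Since $\|y_1-y_2\|^2/d\to2\sigma^2$ in probability, separation implies that $B(y_1,\sqrt{dD})$ contains no observation of the second segment with probability tending to one. Hence $F_1(B(X,\sqrt{dD}))=o_P(1/n)$. The same holds with the segments interchanged, so $\mathcal C\cup(\mathcal C+\Delta)$ gives (C3) for $\gamma$. By Chebyshev's inequality and $\|\Delta\|\to\infty$, the bisector of the two means gives (C4). ∎

### S4. Proof of Theorem 3

Let $H$ be the set of points closer to $\theta_0$ than to $\theta_1$. It satisfies (C4). On $H$ we have $\mu\le F_0$, and every ball centered in $H$ has $F_1$-mass at most its $F_0$-mass. The symmetric statements hold on $H^c$, so
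$$\gamma(2N,p)\ge2\gamma_0(N,p)-1.$$
Together with (3), this reduces (C1) and (C3) to the same conditions for $\Phi=N_d(0,\mathbf I_d)$.

For $P=N(0,1)$ we have $\mathcal R(D)=\frac12\log^+(1/D)$. Substituting $v=1/(1+2\lambda)$ in (2) gives
$$J(v+v^2)=\tfrac12(v^2-v-\log v),\qquad0<v<1.$$
Thus $\Lambda=L-d\,\mathcal R(s+s^2)$, and the constant in part 3 is $1/J(1)$. Part 3 now follows from the statements about $\gamma_0$ in S3.

Necessity in part 1 follows by applying part 2, with the instability conclusion of Theorem 1, along a subsequence on which $\Lambda\to\infty$. For the remaining claims, we may pass to a subsequence with $L/d\to\rho\in[0,\infty]$.

If $\rho=0$, then eventually $\Lambda=L$, and part 2 follows from part 3. If $0<\rho<\infty$, then $\Lambda/d\to\rho-\mathcal R(D_\rho)>0$, and part 2 follows from S3. It remains to treat $\rho=\infty$, which includes every case with bounded $\Lambda$. Here $s\to0$, $\Lambda\sim ds^2/4$, and (C2) holds because $d\log n=O(k)$.

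*Ball probabilities.* Fix $b,C>0$, and put $p=Ck/n$. The shell $S=\{x:|\|x\|^2-d|\le b\sqrt d\}$ satisfies $\Phi(S^c)\le2/b^2$. Define $r(x)$ by $\Phi(B(x,r(x)))=p$. The estimates below are uniform on $S$, with constants depending on $b$ and $C$.

Let $\Psi$ be the moment generating function of one coordinate of a uniform unit vector, and put $h=\Psi'/\Psi$. The equation $\Psi''(v)+(d-1)\Psi'(v)/v=\Psi(v)$ gives $(v^{d-1}h)'=v^{d-1}(1-h^2)$. Integrating yields the upper bound, and then the lower bound, in
$$v/d-v^3/d^3\le h(v)\le v/d,\qquad v\ge0.\tag{4}$$
Let $\phi$ be the density of $\Phi$, and let $\nu_d$ be the volume of the unit ball. Then
$$\Phi(B(x,r))=\phi(x)\,d\nu_d\int_0^rt^{d-1}e^{-t^2/2}\Psi(t\|x\|)\,dt.\tag{5}$$
For $x\in S$ and $r^2=d\delta$, (4) and (5) imply
$$-\frac b2\sqrt d\,\delta-\frac{d\delta^2}4\Big(1+\frac b{\sqrt d}\Big)^2\le\log\frac{\Phi(B(x,r))}{\phi(x)\nu_dr^d}\le\frac b2\sqrt d\,\delta.\tag{6}$$
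By Stirling's formula, $\frac2d\log\Phi(B(x,r))=\log\delta+O(d^{-1/2}+\delta)$ for $\delta\le1$. Also, $\frac2d\log p=\log s+O(s+1/d)$. Monotonicity in $r$ gives
$$r(x)^2=ds\exp\{O(d^{-1/2}+s)\}.\tag{7}$$

*Stability.* By (6) and (7), $\phi(x)\le pe^{\Lambda'}/(\nu_dr(x)^d)$ on $S$. Here $\Lambda'=O(1)$ if $\Lambda$ is bounded, and $\Lambda'\sim\Lambda$ if $\Lambda\to\infty$.

Implicit differentiation shows that $-\nabla r(x)$ is the $\phi$-weighted average of the outward unit normal on $\partial B(x,r(x))$. Hence $\|\nabla r(x)\|=h(r(x)\|x\|)$. This is less than one everywhere. By (4) and (7), it is eventually at most $1/2$ on $S$.

Fix a point $z$ and a unit vector $e$, and put $\psi(t)=t/r(z+te)$ for $t\ge0$. Where $\psi\le1$,
$$\psi'=(1-\psi\,\partial_er)/r>0,$$
and $\psi'\ge1/(2r)$ if also $z+te\in S$. Thus $\{\psi\le1\}$ is an interval on which $\psi$ increases, and
$$\int_0^\infty\mathbb 1(z+te\in S,\ \psi(t)\le1)\frac{t^{d-1}}{r(z+te)^d}\,dt\le2\int_0^1\psi^{d-1}d\psi=\frac2d.$$
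Integrating over directions gives $\Phi\{x\in S:\|x-z\|\le r(x)\}\le2pe^{\Lambda'}$. Therefore
$$\gamma_0(Cm/k,Ck/n)\le2/b^2+2C^2(m/n)e^{\Lambda'}.$$
Letting $n\to\infty$ and then $b\to\infty$ proves stability in parts 1 and 2.

*Capture.* Now $ds^2\to\infty$, so $r(x)^2\sim ds$. Fix $x\in S$, write $r=r(x)$ and $B=B(x,r)$, and let $Y$ have law $\Phi$ conditioned on $B$. By (4), for $t\le r$,
$$\mathbb E\big(\|Y\|^2\,\big|\,\|Y-x\|=t\big)=\|x\|^2+t^2-2t\|x\|h(t\|x\|)\le\|x\|^2-(1-o(1))t^2.$$
By (5) and $r^2\le d/2$, the density of $\|Y-x\|$ is $t^{d/2-1}$ times an increasing function on $[0,r]$. Hence $\mathbb E\|Y-x\|^2\ge r^2d/(d+4)$. Since $\sqrt d\prec ds$, we obtain $\mathbb E\|Y\|^2\le d(1-s+o(s))$.

For $Q=N_d(0,(1-s)\mathbf I_d)$, Jensen's inequality gives
$$\log\frac{Q(B)}{\Phi(B)}\ge-\frac d2\log(1-s)-\frac{s\,\mathbb E\|Y\|^2}{2(1-s)}\ge(1-o(1))\frac{ds^2}4.$$
Draw $N=\lfloor Cm/k\rfloor$ codewords independently from $Q$. If $m\ge ne^{-(1-\eta)\Lambda}$, then $N\to\infty$ and $NQ(B)\ge\frac12C^2e^{(\eta-o(1))\Lambda}\to\infty$. The probability that all codewords miss $B$ therefore tends to zero, uniformly on $S$. Averaging over $x$ gives $\liminf\gamma_0(Cm/k,Ck/n)\ge1-2/b^2$. Letting $b\to\infty$ proves (C3). ∎

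### S5. Proof of Theorem 4

Put $t=\lfloor n/2\rfloor$ and $v=(t-1)^{-1/2}\sum_{i=2}^ty_i$. By Gaussian concentration and a union bound, with probability tending to one the following hold up to errors $O(\sqrt{d\log n})$, for all distinct $i,j\ge2$:
$$\|y_i\|^2=d,\qquad\|v\|^2=d,\qquad\|y_i-y_j\|^2=2d,\qquad\langle v,y_i\rangle=\frac{d\,\mathbb 1(i\le t)}{\sqrt{t-1}}.$$
These errors are $o(d/\sqrt n)$. Replace $y_1$ by the positive multiple $z$ of $v$ with $\|z\|^2=d+d/\sqrt{t-1}$. Then
$$\|y_i-z\|^2=2d\mp(1+o(1))\,d/\sqrt{t-1},$$
with the minus sign exactly when $i\le t$. Thus $z$ is the nearest neighbor of $y_2,\dots,y_t$ and the farthest neighbor of every later observation.

Let $G^\circ$ and $\mathbf R^\circ$ be the $k$-NNG and its rank matrix on $y_2,\dots,y_n$. Each of $y_2,\dots,y_t$ now gives rank $k$ to $z$ and lowers the ranks of its former neighbors by one. Writing $\xi_i=\xi_i(t)$, we have
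$$Tq(t)=\sum_{i,j\ge2}R^\circ_{ij}\xi_i\xi_j+(t-1)k(1-u)^2-(1-u)\sum_{(i,j)\in G^\circ}\mathbb 1(i\le t)\xi_j+O(k^2).$$
The observations $y_2,\dots,y_n$ are exchangeable. By part 1 of Lemma 1, the first sum is $O_P(\sqrt{nk^3}+k^2)=o_P(nk)$. By the moment calculation in Lemma 3, the last sum has mean $O(k)$ and variance $O(n^2k)$, so it is also $o_P(nk)$.

Consequently $q(t)=(1+o_P(1))/(4k)$. Parts 2 and 3 of Lemma 1 finish the proof. ∎

### S6. Proof of Theorem 5

The unused pairs always have minimum degree at least $n/2$ for large $n$, so all $k$ pairings exist. Every vertex has the same rank sum. The matrix is therefore admissible, and the edges touching corrupted points carry at most a fraction $2m/n$ of the rank.

On the separation event, the $l$th pairing has at most $2l-1$ between-segment edges among surviving observations. To see this, suppose it has more, and fix one such edge $xx'$. Only $2(l-1)$ pairs at $x$ or $x'$ were used earlier. Hence there is another such edge $yy'$ for which both within-segment pairs $xy$ and $x'y'$ are unused. Switching to these pairs shortens the pairing, a contradiction.

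It follows that $q(\tau)\ge a^2-o_P(1)$. Setting the corrupted rows and columns to zero changes $q$ uniformly by $o(1)$, and the resulting matrix satisfies the assumptions of Lemma 3. That lemma and $(\ast)$ complete the proof. ∎
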